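\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\bm A}
\newcommand{\bD}{\bm D}
\newcommand{\bE}{\bm E}
\newcommand{\bF}{\bm F}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bK}{\bm K}
\newcommand{\bL}{\bm L}
\newcommand{\bM}{\bm M}
\newcommand{\bQ}{\bm Q}
\newcommand{\bT}{\bm T}
\newcommand{\bU}{\bm U}
\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\bi}{\bm i}
\newcommand{\bu}{\bm u}
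\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}
\newcommand{\bdel}{\bm\delta}
\newcommand{\bPi}{\bm\Pi}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\what}{\widehat}
\newcommand{\tr}{\mathrm{tr}}

\title{Positive definite functions cannot improve the Welch bound for mutually unbiased bases in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At most $d+1$ mutually unbiased bases (MUBs) can exist in $\CC^d$. Kolountzakis, Matolcsi, and Weiner suggested using positive definite functions on the unitary group to lower this bound. Bandeira, Doppelbauer, and Kunisky conjectured that this is never possible, and proved with computer assistance that it is impossible for $d=6$ and polynomials of degree at most 6. We prove their conjecture for all sufficiently large $d$, with no restriction on the degree. Our dual certificate is an average of twisted tensor products of Fourier matrices. We also show that the particular certificate they proposed is feasible in a set of dimensions of density one. Finally, we prove by a hand calculation that polynomials of degree at most 11 cannot lower the bound in any dimension, including $d=6$.
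\end{abstract}

\tableofcontents

\section{Introduction}

Mutually unbiased bases (MUBs) describe maximally incompatible quantum measurements, and counting them is a basic packing problem in complex geometry.

\begin{Def}
Orthonormal bases $\mathcal B_1,\dots,\mathcal B_n$ of $\CC^d$ are \emph{mutually unbiased} if $|\langle \bv,\bw\rangle|^2=1/d$ whenever $\bv$ and $\bw$ belong to different bases. We write $N(d)$ for the largest possible $n$.
\end{Def}

The \emph{Welch bound} $N(d)\le d+1$ holds for all $d\geq 2$, with equality for prime powers \cite{WF}. One would like a general method for showing that it is strict in other dimensions. Kolountzakis, Matolcsi, and Weiner \cite{KMW} proposed an infinite-dimensional convex program for this purpose, whose value $B(d)$ lies between $N(d)$ and $d+1$. Bandeira, Doppelbauer, and Kunisky \cite{BDK} studied its dual and conjectured that $B(d)=d+1$ for every $d$. In this paper we prove that conjecture for all but finitely many $d$.

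\subsection{Mutually unbiased bases and Hadamard matrices}

\begin{Def}[Hadamard matrices]
The set $H(d)\subset U(d)$ of \emph{Hadamard matrices} consists of the unitary matrices all of whose entries have modulus $1/\sqrt d$.
\end{Def}

The columns of $\bU$ and $\bU'$ form unbiased bases exactly when $\bU^*\bU'\in H(d)$. Let $W=\TT^d\rtimes S_d$ be the group of \emph{generalized permutations}, generated by the diagonal unitary matrices and the permutation matrices. For $\bH\in H(d)$, let $\mu_{[\bH]}$ be the law of $\bm V\bH\bm V'$, where $\bm V,\bm V'$ are independent and Haar-distributed in $W$. It is a probability measure on $H(d)$.

The Fourier matrix $\bF_d=(e^{2\pi \mathrm{i} jk/d}/\sqrt d)_{j,k}$ is Hadamard. So is
\[ \bG_d := \bF_{p_1}\otimes\cdots\otimes \bF_{p_k}, \]
where $d=p_1\cdots p_k$ is the factorization into primes, listed with multiplicity.

\subsection{Upper bounds from positive definite functions}

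A continuous function $h$ on $U(d)$ is \emph{positive definite} if all finite matrices $(h(\bU_i^*\bU_j))_{i,j}$ are positive semidefinite. With $\nu$ the Haar probability measure, set
\[
B(d):=\left\{\begin{array}{ll}\text{infimum of}& h(\bI)\\[0.3em] \text{subject to}& h \text{ real-valued and positive definite},\\[0.3em] & h(\bH)\le 0 \text{ for all } \bH\in H(d),\\[0.3em] & \int h\,d\nu=1\end{array}\right\}.
\]
Let $B_{\le k}(d)$ be the same infimum over polynomials of degree at most $k$ in the entries of $\bU$ and $\overline{\bU}$. It is shown in \cite{KMW} that
\begin{equation}\label{eq:chain}
N(d)\le B(d)\le B_{\le k}(d)\le d+1\qquad (d\ge 2,\ k\ge 4),
\end{equation}
the last bound being the value of $h_0(\bU)=\frac{d+1}{d-1}\big(\sum_{i,j}|U_{ij}|^4-1\big)$.

The main theorem of \cite{BDK} is that $B_{\le 6}(6)=7$. Call a probability measure $\mu$ on $H(d)$ \emph{feasible} if
\begin{equation}\label{eq:feas}
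\what\mu(\pi):=\int\pi(\bU)\,d\mu(\bU)\succeq -\frac1d\bI
\end{equation}
for every irreducible unitary representation (\emph{irrep}) $\pi$ of $U(d)$. A feasible measure certifies that $B(d)=d+1$. The authors of \cite{BDK} conjecture more specifically that the \emph{Fourier certificate} $\mu_{[\bG_d]}$ is always feasible.

\subsection{Main results}

Our main result removes the restriction on the degree in every large dimension.

\begin{Th}\label{th:main}
There is an absolute constant $d_0$ such that $B(d)=d+1$ for all $d\ge d_0$. If $d\ge d_0$ is composite, then $h_0$ is the only function attaining this value.
\end{Th}

The same argument proves the more specific conjecture in almost all dimensions.

\begin{Th}\label{th:fourier}
If $d\ge d_0$ has a divisor $p$ with $1000\le p\le d^{1/180}$, then $\mu_{[\bG_d]}$ is feasible. These $d$ have natural density one.
\end{Th}

Our last result has no exceptional dimensions, and strengthens the main theorem of \cite{BDK} in dimension 6 itself. Its proof does not use a computer.

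\begin{Th}\label{th:eleven}
For every $d\ge2$ we have $B_{\le 11}(d)=d+1$. In particular, $B_{\le 11}(6)=7$.
\end{Th}

The constant $d_0$ is effective but very large, and we have not computed it. We do not determine $B(d)$ for the finitely many $d<d_0$ that are not prime powers. In particular, $B(6)$ remains unknown.

\subsection{Related work}

\subsubsection{Relaxations for the MUB problem}

To our knowledge, \cite{BDK} is the strongest previous dual bound for this program, and $B(d)$ was not known for any $d\geq 2$ other than prime powers. Other relaxations include the Fourier-analytic bounds of \cite{Mat} and the noncommutative hierarchy studied in \cite{GP}. Sarkar \cite{Sar} proved a lower bound against degree 4 sum-of-squares proofs in the coordinates of the basis vectors.

Computer-assisted proofs that $N(6)=3$ were announced in 2026 \cite{OAI1,CT}, as were exact certificates excluding seven bases \cite{OAI2,YLLD}. Those certificates use joint moments of several transition matrices, whereas $h$ sees one transition matrix at a time, so they do not bound $B(6)$ from above.

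\subsubsection{Random walks on the unitary group}

Feasibility is a statement about the spectrum of a random walk on $U(d)$, and we borrow several ideas from that subject. Harrow and Low \cite{HL} used set partitions to analyze permutations interleaved with a Fourier transform in small tensor powers, and our treatment of small representations is in the same spirit. Lemma~\ref{lem:extend} adapts the induction of Carlen, Carvalho, and Loss for Kac's walk \cite{CCL} and the local-to-global arguments for high-dimensional expanders \cite{KO,AL}. Playing a crude density bound against the large dimension of a representation is an idea of Sarnak and Xue \cite{SX}; see also \cite{Gow}. Spectral gaps that are uniform over all representations are known for other walks (see, e.g., \cite{BH}). Here a gap is not enough, since we need the exact bottom of the spectrum.

\subsection{Organization}

Section~\ref{sec:dual} collects background on duality and representations. Section~\ref{sec:cert} defines our certificates, states a bound on their spectra, and deduces Theorems~\ref{th:main} and~\ref{th:fourier}. Section~\ref{sec:small} treats small representations and proves Theorem~\ref{th:eleven}. Section~\ref{sec:large} treats large representations, using a probabilistic estimate proved in Appendix~\ref{app:corner}.

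\subsection{Notation}

Vectors and matrices are set in boldface, and $[d]=\{1,\dots,d\}$. The norm of a matrix is its operator norm unless marked otherwise. All representations are unitary and finite-dimensional. In a given representation, $\bPi_\Gamma$ is the orthogonal projection onto the vectors fixed by a closed subgroup $\Gamma$.

For $S\subseteq[d]$, we write $U(S)$, $W(S)$, and $\TT^S$ for the unitary, generalized permutation, and diagonal groups on the coordinates in $S$, and put $\bQ_S:=\bPi_{U(S)}$. Note that $\bQ_{S'}\bQ_S=\bQ_{S'}$ when $S\subseteq S'$, and that operators associated with disjoint sets commute.

\section{Duality and representation theory}\label{sec:dual}

\subsection{Necessary representation theory of \texorpdfstring{$U(d)$}{U(d)}}

We use the following standard facts \cite{FH}. Irreps $\pi_{\bw}$ of $U(d)$ are indexed by their highest weights, the non-increasing $\bw\in\ZZ^d$. The weights of $\pi_{\bw}$ are all the integer vectors majorized by $\bw$. Write $|\bw|=\sum_i|w_i|$. The representation $\bU^{\otimes r}\otimes\overline{\bU}^{\otimes r'}$ contains only irreps with $|\bw|\le r+r'$.

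If $\sum_i w_i\ne0$, then scalar matrices act non-trivially, so $\bPi_W=\bm 0$. If $\sum_i w_i=0$, we call $r=|\bw|/2$ the \emph{order} of $\pi_{\bw}$. Let $\sT_r$ be $(\CC^d)^{\otimes 2r}$ with the action $\bU^{\otimes r}\otimes\overline{\bU}^{\otimes r}$. An irrep of order $r$ occurs in $\sT_r$ but not in $\sT_{r-1}$.

\begin{Lemma}\label{lem:dim}
If $\pi_{\bw}$ has order $r\ge k$ and $k\le d/2$, then $\dim\pi_{\bw}\ge\binom dk$.
\end{Lemma}
\begin{proof}
For $1\le j<d$, the sum $w_1+\dots+w_j$ is at least $j$ if $w_j>0$, at least $d-j$ if $w_{j+1}<0$, and equal to $r$ otherwise. Thus $\bw$ majorizes every vector with $k$ entries $1$, $k$ entries $-1$, and all other entries $0$.
\end{proof}

We also need the spherical functions of complex projective space \cite{Hel}. For $n\geq 2$, the irreps of $U(n)$ with a unit vector $\bu$ fixed by $U(1)\times U(n-1)$ are those of weight $(k,0,\dots,0,-k)$. In such an irrep, $\langle\pi(\bU)\bu,\bu\rangle$ equals $P_k^{(n-2,0)}(2|U_{11}|^2-1)/P_k^{(n-2,0)}(1)$, where $P_k^{(n-2,0)}$ is a Jacobi polynomial. When $U_{11}=0$ this is $(-1)^k/\binom{k+n-2}{k}$, which for $k\ge1$ is largest at $k=2$. Decomposing into irreps gives the following.

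\begin{Lemma}\label{lem:zonal}
Let $\rho$ be a representation of $U(n)$ with $n\ge3$, let $\bu$ be fixed by $U(1)\times U(n-1)$, and let $\bm P$ transpose the first two coordinates. Then
\[ \langle\rho(\bm P)\bu,\bu\rangle\le\|\bQ_{[n]}\bu\|^2+\gamma_n\big(\|\bu\|^2-\|\bQ_{[n]}\bu\|^2\big),\qquad \gamma_n:=\frac{2}{n(n-1)}. \]
\end{Lemma}

\subsection{Weak duality}

The next lemma is from \cite{BDK}. We recall the argument because we will use its equality case.

\begin{Lemma}\label{lem:dual}
If a feasible measure exists, then $B(d)=d+1$. If $k\ge4$ and some probability measure on $H(d)$ satisfies \eqref{eq:feas} for all $\pi_{\bw}$ with $|\bw|\le k$, then $B_{\le k}(d)=d+1$.
\end{Lemma}
\begin{proof}
By Bochner's theorem for compact groups, any $h$ satisfying the constraints has a uniformly convergent expansion $h(\bU)=1+\sum_{\pi\ne1}\tr(\pi(\bU)\bX_\pi)$ with $\bX_\pi\succeq\bm0$. If $h$ has degree at most $k$, only terms with $|\bw|\le k$ occur. Therefore
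\begin{equation}\label{eq:slack}
h(\bI)\ge h(\bI)+d\int h\,d\mu=d+1+\sum_{\pi\ne1}\tr\big((\bI+d\what\mu(\pi))\bX_\pi\big)\ge d+1.
\end{equation}
The reverse inequality is \eqref{eq:chain}.
\end{proof}

\section{The dual certificates}\label{sec:cert}

\subsection{Construction}

We call a probability measure on $H(d)$ \emph{symmetric} if it is invariant under inversion and under left and right multiplication by $W$. In that case $\what\mu(\pi)$ is Hermitian and equals $\bPi_W\what\mu(\pi)\bPi_W$, so it vanishes unless the highest weight of $\pi$ sums to zero. The measures $\mu_{[\bF_d]}$ and $\mu_{[\bG_d]}$ are symmetric, because taking the adjoint of either matrix permutes its rows.

Prime dimensions are settled by \eqref{eq:chain}, so we may suppose that $d=pq$ with $2\le p\le q$. We identify $\CC^d$ with $\CC^q\otimes\CC^p$. For every diagonal unitary $\bD$, each entry of
\[ \bH(\bD):=(\bF_q\otimes\bI_p)\,\bD\,(\bI_q\otimes\bF_p) \]
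is the product of an entry of $\bF_q$, a diagonal entry of $\bD$, and an entry of $\bF_p$. Hence $\bH(\bD)\in H(d)$. This is the well-known twisted tensor product construction \cite{Dit}.

\begin{Def}[Twisted Fourier certificate]
Let $\lambda_{p,q}$ be the average of $\mu_{[\bH(\bD)]}$ over Haar-distributed $\bD\in\TT^d$. Let $\mu_{p,q}$ be the average of $\lambda_{p,q}$ and its image under inversion.
\end{Def}

The measure $\mu_{p,q}$ is symmetric, and $\what{\mu_{p,q}}(\pi)$ is the Hermitian part of
\begin{equation}\label{eq:factor}
\what{\lambda_{p,q}}(\pi)=\bPi_W\,\pi(\bF_q\otimes\bI_p)\,\bPi_{\TT^d}\,\pi(\bI_q\otimes\bF_p)\,\bPi_W.
\end{equation}
The purpose of the twist is to insert the middle projection. On $W$-invariant vectors, the right half of \eqref{eq:factor} is then a product of $q$ commuting contractions.

\subsection{Spectrum of the certificates}

\begin{Th}\label{th:spectrum}
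Let $d=pq$ be sufficiently large, with $2\le p\le q$. Suppose that either
\begin{enumerate}
\item[(a)] $\mu=\mu_{p,q}$, or
\item[(b)] $\mu=\mu_{[\bG_d]}$ and $1000\le p\le d^{1/180}$.
\end{enumerate}
Then $\|\what\mu(\pi)\|\le4/d^2$ for every irrep $\pi$ of order at least 3.
\end{Th}

The remaining orders behave in the same way for all symmetric measures. Proposition~\ref{prop:low} below shows that irreps of order 1 have no non-zero $W$-invariant vectors. It also shows that the irreps of order 2 together contain at most one line of such vectors, on which $\what\mu$ acts as $-1/d$.

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:fourier}]
By these facts and Theorem~\ref{th:spectrum}, the measures in (a) and (b) are feasible. Lemma~\ref{lem:dual} gives $B(d)=d+1$ for large composite $d$, and \eqref{eq:chain} gives it for prime $d$.

If $d$ is large and composite and $h$ is optimal, then every trace in \eqref{eq:slack} vanishes. The only kernel among the matrices $\bI+d\what\mu(\pi)$ is the line in order 2. So $h(\bU)=1+c\langle\pi(\bU)\bv,\bv\rangle$ for a unit vector $\bv$ on that line, and $h(\bI)=d+1$ forces $c=d$. Thus the optimizer is unique, and must be $h_0$.

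Finally, the integers with no prime factor in $[1000,x]$ have density $\prod(1-1/p)$, taken over the primes in that interval. This tends to zero as $x\to\infty$, which proves the density claim.
\end{proof}

\section{Representations of small order: Proof of Theorem~\ref{th:eleven}}\label{sec:small}

Throughout this section $\mu$ is any symmetric measure on $H(d)$, and $\bT$ is the operator $\int\bU^{\otimes r}\otimes\overline{\bU}^{\otimes r}d\mu(\bU)$ on $\sT_r$, where $r\geq 1$.

\subsection{Initial steps}

Give the first $r$ tensor positions \emph{charge} $+1$ and the last $r$ charge $-1$. A set partition $\alpha$ of the positions is \emph{balanced} if each of its $|\alpha|$ blocks has total charge zero. An index $\bi\in[d]^{2r}$ is balanced if its partition into level sets is balanced. Let $\bdel_\alpha$ be the sum of the standard basis tensors $\be_{\bi}$ with $\bi$ constant on each block of $\alpha$. Let $\bm\epsilon_\alpha$ be the sum over those $\bi$ whose level sets are exactly the blocks of $\alpha$.

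A tensor is $W$-invariant exactly when it is a linear combination of the $\bm\epsilon_\alpha$ with $\alpha$ balanced. M\"obius inversion expresses $\bm\epsilon_\beta$ through the $\bdel_\gamma$ with $\gamma$ a coarsening of $\beta$, and the absolute values of the coefficients sum to $|\beta|!$. So the $\bdel_\alpha$ with $\alpha$ balanced also span the invariants.

Inserting $\sum_i\be_i\otimes\be_i$ at two positions of opposite charge embeds $\sT_{r-1}$ equivariantly into $\sT_r$. Let $\sZ$ be the sum of these $r^2$ subrepresentations, and write $\equiv$ for equality modulo $\sZ$. If a balanced $\alpha$ has a block of size two, then $\bdel_\alpha\equiv\bm0$. Let $\sD_r$ be the set of balanced partitions with no such block.

\begin{Lemma}\label{lem:quot}
Suppose that $\bT\bdel_\alpha\equiv\sum_{\gamma\in\sD_r}K_{\gamma\alpha}\bdel_\gamma$ for all $\alpha\in\sD_r$. If $\pi$ has order $r$, then every non-zero eigenvalue of $\what\mu(\pi)$ is an eigenvalue of $\bK$.
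\end{Lemma}
\begin{proof}
The irrep $\pi$ does not occur in $\sZ$, so it occurs in $\sT_r/\sZ$. An eigenvector of $\bT$ in this quotient with non-zero eigenvalue is $W$-invariant. The map $\CC^{\sD_r}\to(\sT_r/\sZ)^W$ that sends the basis vector $\alpha$ to $\bdel_\alpha$ is surjective and intertwines $\bK$ with $\bT$.
\end{proof}

This already controls all orders up to a power of $d$.

\begin{Prop}\label{prop:small}
If $\pi$ has order $r\geq 1$, then $\|\what\mu(\pi)\|\le r^{2r}d^{-\lceil r/2\rceil}$.
\end{Prop}
\begin{proof}
Let $\alpha\in\sD_r$, so that $|\alpha|\le\lfloor r/2\rfloor$. Each coordinate of the image of $\bdel_\alpha$ under a Hadamard matrix is a sum of $d^{|\alpha|}$ terms of modulus $d^{-r}$. Hence $\bT\bdel_\alpha=\sum_\beta c_\beta\bm\epsilon_\beta$, where $\beta$ is balanced and $|c_\beta|\le d^{-\lceil r/2\rceil}$. Balanced partitions have at most $r$ blocks, and counting maps from the positions to $[r]$ gives $\sum_\beta|\beta|!\le r^{2r}$. M\"obius inversion therefore yields a matrix $\bK$ as in Lemma~\ref{lem:quot} with absolute column sums at most $r^{2r}d^{-\lceil r/2\rceil}$. This bounds the eigenvalues of $\bK$, and so the norm of the Hermitian matrix $\what\mu(\pi)$.
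\end{proof}

\subsection{Exact coefficients from cumulants}

For any partition $\xi$ of the positions, let $\bb_\xi$ be the sum of $\be_{\bi}$ over the balanced $\bi$ that are constant on the blocks of $\xi$. In the subscript we list only the non-singleton blocks, so $\bb$ is the sum over all balanced indices. Let $\omega$ be uniform on the unit circle, and let $\kappa(n_1,\dots,n_k)$ be the joint cumulant of $\omega^{n_1},\dots,\omega^{n_k}$.

\begin{Lemma}\label{lem:cum}
Writing $n_C$ for the total charge of $C$, and summing over balanced coarsenings $\gamma$ of $\xi$,
\[ \bb_\xi=\sum_\gamma\Big(\prod_{S\in\gamma}\kappa(n_C: C\in\xi,\ C\subseteq S)\Big)\bdel_\gamma. \]
\end{Lemma}
\begin{proof}
Take independent copies $\omega_1,\dots,\omega_d$ of $\omega$. If $\bi$ has value $i_C$ on each $C\in\xi$, then the coordinate of $\bb_\xi$ at $\bi$ is $\EE\prod_C\omega_{i_C}^{n_C}$. Expand this by the moment--cumulant formula. By independence, a cumulant vanishes unless all its indices $i_C$ agree. By rotation invariance, it vanishes unless its total charge is zero.
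\end{proof}

We have $\kappa(0)=1$, while any longer cumulant with an argument $0$ vanishes. Negating all arguments does not change $\kappa$. Let $\kappa_k$ be the cumulant with $k$ arguments $1$ and $k$ arguments $-1$. Define $\kappa'_k$ by replacing two of the $1$'s with a single $2$, and $\kappa''_k$ by also replacing two of the $-1$'s with a single $-2$. Grouping the moment--cumulant formula by the block of one fixed argument (the $2$, if present) gives
\begin{gather*}
\sum_{j=1}^k\binom{k-1}{j-1}\binom kj\kappa_j=1,\qquad \sum_{j=2}^k\binom{k-2}{j-2}\binom kj\kappa'_j=1,\\
\sum_{j=2}^k\binom{k-2}{j-2}\left[\binom{k-2}{j-2}\kappa''_j+\binom{k-2}{j}\kappa'_j\right]=1.
\end{gather*}
Thus $\kappa_1=1$, and for $k=2,3,4,5$ respectively,
\[ \kappa_k=-1,\,4,\,-33,\,456;\qquad \kappa'_k=1,\,-2,\,11,\,-114;\qquad \kappa''_k=1,\,0,\,-1,\,12. \]

Write $\bdel_0$ for the tensor of the one-block partition. The image of $\bdel_0$ under any Hadamard matrix has all balanced coordinates equal to $d^{1-r}$, so
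\begin{equation}\label{eq:oneblock}
\bT\bdel_0=d^{1-r}\bb.
\end{equation}
The set $\sD_1$ is empty, and $\sD_2$ and $\sD_3$ contain only the one-block partition. Lemma~\ref{lem:cum} and the proof of Lemma~\ref{lem:quot} now give the following.

\begin{Prop}\label{prop:low}
Irreps of order 1 have no non-zero $W$-invariant vectors. For each $r\in\{2,3\}$, the $W$-invariant subspaces of the irreps of order $r$ have total dimension at most one. On them $\what\mu$ acts as $-1/d$ if $r=2$ and as $4/d^2$ if $r=3$.
\end{Prop}

Now let $r\in\{4,5\}$ and $d\ge6$. Besides the one-block partition, $\sD_r$ consists of $18$ two-block partitions if $r=4$ and $100$ if $r=5$. For $\bH$ with law $\mu$, define
\[ \theta(i,j;k,l):=d^2\,\EE\Big|\sum_{s}H_{is}H_{js}\overline{H_{ks}H_{ls}}\Big|^2\in[0,1]. \]
If $\{i,j\}$ meets $\{k,l\}$, this is $1$ when the two multisets agree and $0$ otherwise. By symmetry, the other values are
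\[ \theta_2:=\theta(1,1;2,2),\qquad\theta_3:=\theta(1,1;2,3)=\theta(2,3;1,1),\qquad\theta_4:=\theta(1,2;3,4). \]
Parseval's identity gives $\sum_l\theta(i,j;k,l)=1$. Hence $\theta_2+(d-2)\theta_3=1$ and $\theta_3+(d-3)\theta_4=1$, and so
\begin{equation}\label{eq:theta}
0\le\theta_3\le\frac1{d-2}\le\theta_4\le\frac1{d-3}.
\end{equation}

Let $\alpha\in\sD_r$ have two blocks, one of them $\{a,b,c,e\}$ with $a,b$ positive and $c,e$ negative. At a balanced index $\bi$, the sums contributed by the two blocks are complex conjugates up to a power of $d$. The coordinate of $\bT\bdel_\alpha$ at $\bi$ is therefore $d^{2-r}\theta(i_a,i_b;i_c,i_e)$. Comparing both sides for each pattern of equalities among these four indices, we find
\begin{align}
d^{r-2}\bT\bdel_\alpha={}&\theta_4\bb+(\theta_3-\theta_4)(\bb_{ab}+\bb_{ce})+(\theta_2-2\theta_3+\theta_4)\bb_{ab|ce}\nonumber\\
&+(2\theta_4-\theta_3)(\bb_{abc}+\bb_{abe}+\bb_{ace}+\bb_{bce})+(4\theta_3-6\theta_4-\theta_2-1)\bb_{abce}\nonumber\\
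&-\theta_4(\bb_{ac}+\bb_{ae}+\bb_{bc}+\bb_{be})+(1+\theta_4)(\bb_{ac|be}+\bb_{ae|bc}).\label{eq:twoblock}
\end{align}
The last line belongs to $\sZ$. Lemma~\ref{lem:cum} expands the other five terms, with the results listed in Table~\ref{tab:coef}. There, a two-block $\gamma$ has \emph{type} $(x,y)$ if it has a block of size four containing $x$ of $a,b$ and $y$ of $c,e$. Types $(x,y)$ and $(y,x)$ have the same coefficients. For $r=4$, types $(x,y)$ and $(2-x,2-y)$ coincide.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|rrrrr|l}
$r$&$\gamma$&$\bb$&$\bb_{ab}+\bb_{ce}$&$\bb_{ab|ce}$&$\bb_{abc}+\cdots$&$\bb_{abce}$&$d^{r-2}K_{\gamma\alpha}$\\ \hline
4&one block&$-33$&$22$&$-1$&$16$&$0$&$-\theta_2+8\theta_3-24\theta_4$\\
&$(2,2)$&$1$&$-2$&$-1$&$-4$&$-1$&$1$\\
&$(2,1)$&$1$&$-1$&$0$&$-1$&$0$&$0$\\
&$(2,0)$&$1$&$-2$&$1$&$0$&$0$&$\theta_2-4\theta_3+4\theta_4$\\
&$(1,1)$&$1$&$0$&$0$&$0$&$0$&$\theta_4$\\ \hline
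5&one block&$456$&$-228$&$12$&$-132$&$0$&$12\theta_2-120\theta_3+432\theta_4$\\
&$(2,2)$&$-4$&$8$&$4$&$16$&$4$&$-4$\\
&$(2,1)$&$-4$&$4$&$0$&$4$&$0$&$0$\\
&$(2,0)$&$-4$&$6$&$-2$&$0$&$0$&$-2\theta_2+10\theta_3-12\theta_4$\\
&$(1,1)$&$-4$&$0$&$0$&$0$&$0$&$-4\theta_4$\\
&$(1,0)$&$-4$&$2$&$0$&$1$&$0$&$\theta_3-4\theta_4$\\
&$(0,0)$&$-4$&$4$&$0$&$4$&$0$&$0$\\ \hline
\end{tabular}
\caption{The coefficient of $\bdel_\gamma$ in each of the first five tensors of \eqref{eq:twoblock}, and in $d^{r-2}\bT\bdel_\alpha$.}
\label{tab:coef}
\end{table}

\subsection{Final verification}

\begin{Prop}\label{prop:45}
Suppose that $d\ge9$, or that $d=6$ and $\mu=\mu_{[\bF_6]}$. Then \eqref{eq:feas} holds in orders 4 and 5. Moreover, in order 4 we have $\|\what\mu(\pi)\|\le(2+o(1))/d^2$ as $d\to\infty$, uniformly in $\mu$.
\end{Prop}
\begin{proof}
Let $\bM=d^{r-2}\bK$, with $\bK$ given by \eqref{eq:oneblock} and Table~\ref{tab:coef}. For the first claim it suffices to show that every real eigenvalue of $\bM$ exceeds $-d^{r-3}$.

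Let $\bM'$ be the submatrix indexed by two-block partitions. It is symmetric and has a constant row sum $s$. The matrix $\bM$ preserves the space of vectors supported on two-block partitions and summing to zero, where it agrees with $\bM'$. It also preserves the complementary plane spanned by the indicators of the one-block and the two-block partitions. On this plane it acts by
\[
\bM''=\begin{pmatrix}-33/d&18z\\ 1/d&s\end{pmatrix}\quad(r=4),\qquad \bM''=\begin{pmatrix}456/d&100z\\ -4/d&s\end{pmatrix}\quad(r=5),
\]
where $z$ is the last entry in the relevant ``one block'' row of the table. By \eqref{eq:theta}, the off-diagonal entries of $\bM''$ have opposite signs. So whenever $\bM''+d^{r-3}\bI$ has positive diagonal, its trace and determinant are positive, and hence so are its real eigenvalues.

For $r=4$, the entries of $\bM'$ are non-negative and its diagonal entries are 1. Each row has one entry of type $(2,0)$ and eight of type $(1,1)$, so $s=1+\theta_2-4\theta_3+12\theta_4\le6$. By Gershgorin's theorem the eigenvalues of $\bM'$ lie in $[2-s,s]$, so they exceed $-d$. Since $d^2>33$, the diagonal of $\bM''+d\bI$ is positive. As $d\to\infty$ we have $s\le2+o(1)$, and the eigenvalues of $\bM''$ are $o(1)$ and $s+o(1)$. This proves both claims for $r=4$.

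For $r=5$, the entries of $\bM'$ are non-positive. Counting $(x,y)$ and $(y,x)$ together, each row has $6$, $36$, and $36$ entries of types $(2,0)$, $(1,1)$, and $(1,0)$. Thus $s=-4-12\theta_2+96\theta_3-360\theta_4$. If $d\ge9$, then $\|\bM'\|=|s|\le76<d^2$, which handles both $\bM'$ and $\bM''$.

It remains to treat $r=5$ and $\mu=\mu_{[\bF_6]}$. Here $\theta_2$ is the probability that two distinct random residues $i,j$ modulo 6 satisfy $2i=2j$. Hence $\theta_2=\theta_3=1/5$ and $\theta_4=4/15$. The matrix
\[ \bM''+36\bI=\begin{pmatrix}112&9360\\-2/3&-236/5\end{pmatrix} \]
has trace $324/5$ and determinant $4768/5$, both positive. A two-block partition is specified by a pair of 2-subsets of $[5]$. Let $\bA_x$ be the adjacency matrix on 2-subsets for intersection size $x$. Then
\[ \bM'=-4\bI-\tfrac85(\bA_0\otimes\bI+\bI\otimes\bA_0)-\tfrac{16}{15}\bA_1\otimes\bA_1-\tfrac{13}{15}(\bA_1\otimes\bA_0+\bA_0\otimes\bA_1). \]
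The matrices $\bA_0,\bA_1$ belong to the Petersen graph and its complement. Their joint eigenvalues are $(3,6)$ on constants, and $(-2,1)$ and $(1,-2)$ otherwise. On vectors summing to zero, the eigenvalues of $\bM'$ are therefore $-\frac{21}5$, $\frac{12}5$, $\frac{24}5$, $-\frac{23}5$, and $-8$. All of them exceed $-36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eleven}]
Prime powers are covered by \eqref{eq:chain}, and any other $d$ equals 6 or is at least 10. Take $\mu=\mu_{[\bF_d]}$. An irrep with $|\bw|\le11$ and $\what\mu(\pi_{\bw})\ne\bm0$ has order at most 5. Now apply Propositions~\ref{prop:low} and~\ref{prop:45} and Lemma~\ref{lem:dual}.
\end{proof}

\section{Representations of large order: Proof of Theorem~\ref{th:spectrum}}\label{sec:large}

Propositions~\ref{prop:low} and~\ref{prop:45} give the required bound in orders 3 and 4. The bound in Proposition~\ref{prop:small} is $O(d^{-3})$ for $5\le r\le30$, and at most $d^{-r/10}\le d^{-3}$ for $30\le r\le d^{1/5}$. So we fix an irrep $\pi$ of order greater than $d^{1/5}$.

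Put $\lambda=\lambda_{p,q}$ in case (a) and $\lambda=\mu$ in case (b), and let $\bA=\what\lambda(\pi)$. Since $\|\what\mu(\pi)\|\le\|\bA\|$, it suffices to prove that $\|\bA\|\le d^{-2}$. All requirements that $d$ be large will be independent of $\pi$, $p$, and $q$.

We first show that a vector which $\bA$ fails to contract has a sizable component fixed by many disjoint copies of $U(p)$. We then deduce that it has a component fixed by $U(d-m)$, with $m$ a small power of $d$. The matrix coefficient of this component depends only on an $m\times m$ corner, where we can compare our random walk with Haar measure.

\subsection{Contraction on a single block}

For $\bU\in U(p)$ with $p\geq 2$, define
\[ \Delta(\bU):=\frac{p-\sum_{i,j}|U_{ij}|^4}{p(p-1)}. \]

\begin{Lemma}\label{lem:gap}
Let $\rho$ be a representation of $U(p)$ with no non-zero invariant vectors, and let $\bv$ be fixed by $W([p])$. Then
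\[ \|\bPi_{\TT^p}\rho(\bU)\bv\|^2\le(1-\Delta(\bU))\|\bv\|^2. \]
If $\bU\in H(p)$, then the left side is also at most $\frac45\|\bv\|^2$.
\end{Lemma}
\begin{proof}
We may assume that $\rho$ is irreducible and $\|\bv\|=1$. Let $\bE_{ij}=\bE_{ji}^*$ be the images of the matrix units under the complexified derivative of $\rho$. The Casimir operator $\sum_{i,j}\bE_{ji}\bE_{ij}$ is a scalar $C>0$. Set
\[ \bX_a=\rho(\bU)^*\bE_{aa}\rho(\bU)=\sum_{i,j}\overline{U_{ai}}U_{aj}\bE_{ij},\qquad\bL=\sum_a\bX_a^2. \]
Then $\bm0\preceq\bL\preceq C\bI$. The quantity to be bounded is $1-\|\bv'\|^2$, where $\bv'$ is the component of $\bv$ orthogonal to $\ker\bL$.

We have $\bE_{ii}\bv=\bm0$. The vectors $\bE_{ij}\bv$ with $i\ne j$ have distinct weights, so they are orthogonal. By permutation invariance, each has squared norm $C/(p(p-1))$. Hence
\[ C\|\bv'\|^2\ge\langle\bL\bv,\bv\rangle=\sum_a\|\bX_a\bv\|^2=C\Delta(\bU), \]
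which is the first claim.

Now let $\bU$ be Hadamard. Then $p\bL=\sum c_{ijkl}\bE_{ij}\bE_{kl}$, where $c_{ijkl}=p\sum_a\overline{U_{ai}}U_{aj}\overline{U_{ak}}U_{al}$ has modulus at most 1. If $\{i,k\}$ meets $\{j,l\}$, then $c_{ijkl}$ is 1 when these multisets agree and 0 otherwise. These terms contribute $C\bv$ to $p\bL\bv$. Every other term contributes a vector of non-zero weight $\be_i+\be_k-\be_j-\be_l$, and at most four terms share a weight. Therefore
\[ \|p\bL\bv\|^2\le C^2+4\sum_{i,j,k,l}\|\bE_{ij}\bE_{kl}\bv\|^2=5C^2. \]
Since $\langle p\bL\bv,\bv'\rangle=\langle p\bL\bv,\bv\rangle=C$, the Cauchy--Schwarz inequality gives $\|\bv'\|^2\ge1/5$.
\end{proof}

\subsection{Contraction on many blocks}

Let $S_1,\dots,S_q\subset[d]$ be the blocks of size $p$ on which the matrices $\bI_q\otimes\bU$ act. Put
\[ \eta=d^{-1/30},\qquad t=\lceil\eta q/2\rceil. \]

\begin{Lemma}\label{lem:blocks}
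For large $d$, every $W$-invariant unit vector $\bv$ satisfies
\[ \|\bA\bv\|^2\le2d^{-5}+\|\bQ_{S_1}\cdots\bQ_{S_t}\bv\|^2. \]
\end{Lemma}
\begin{proof}
Decompose $\bv=\sum_{J\subseteq[q]}\bv_J$ into joint eigenvectors of the $\bQ_{S_j}$, where $\bQ_{S_j}$ annihilates $\bv_J$ for $j\in J$ and fixes it for $j\notin J$. We first show that
\begin{equation}\label{eq:Phi}
\|\bA\bv\|^2\le d^{-5}+\Phi,\qquad\Phi:=\sum_J(1-\eta)^{|J|}\|\bv_J\|^2.
\end{equation}
For $\bU\in U(p)$, let $\bU^{(j)}$ be its copy in $U(S_j)$, and define
\[ \bm R(\bU)=\prod_{j=1}^q\bPi_{\TT^{S_j}}\,\pi(\bU^{(j)})\,\bPi_{W(S_j)}. \]
Then $\bm R(\bU)\bv=\bPi_{\TT^d}\pi(\bI_q\otimes\bU)\bv$. The factors are contractions that commute with one another and with every $\bQ_{S_j}$, so they preserve the joint eigenspaces. Applying Lemma~\ref{lem:gap} to each factor with $j\in J$ gives
\[ \|\bm R(\bU)\bv_J\|^2\le(1-\Delta(\bU))^{|J|}\|\bv_J\|^2,\qquad\|\bm R(\bF_p)\bv_J\|^2\le(4/5)^{|J|}\|\bv_J\|^2. \]

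In case (a), \eqref{eq:factor} gives $\|\bA\bv\|^2\le\|\bm R(\bF_p)\bv\|^2\le\Phi$, since $\eta\le1/5$.

In case (b), $\bA\bv=\bPi_W\pi(\bG_q\otimes\bG_p)\bv$. Replacing $W$ by its subgroup $\bI_q\otimes\TT^p$ can only increase the norm of this projection. So, with $\bU=\bG_p^*\bD\bG_p$ and $\bD$ Haar-distributed in $\TT^p$,
\[ \|\bA\bv\|^2\le\EE\langle\pi(\bI_q\otimes\bU)\bv,\bv\rangle=\EE\langle\bm R(\bU)\bv,\bv\rangle\le\PP[\Delta(\bU)<2\eta]+\Phi. \]
If $\Delta(\bU)<2\eta$, then some entry satisfies $1-|U_{ij}|^2<2p\eta$. Each entry is the mean of $p$ independent uniform points $z_1,\dots,z_p$ on the unit circle, and $1-|U_{ij}|^2=p^{-2}\sum_{a<b}|z_a-z_b|^2$. For this entry we thus have $|z_a-z_1|\le\sqrt{2p^3\eta}\le2d^{-1/120}$ for all $a$. As $\PP[|z_a-z_1|\le2x]\le x$ for $a\neq 1$, we conclude that $\PP[\Delta(\bU)<2\eta]\le p^2d^{-(p-1)/120}\le d^{-5}$. This proves \eqref{eq:Phi}.

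Finally, let $Y\subseteq[q]$ contain each element independently with probability $\eta$. Then $\Phi=\EE\|\prod_{j\in Y}\bQ_{S_j}\bv\|^2$. By permutation invariance, the norm depends only on $|Y|$, and it is non-increasing in $|Y|$. Since $q\ge\sqrt d$, Chernoff's bound gives $\PP[|Y|<t]\le e^{-\eta q/8}\le d^{-5}$, and the lemma follows.
\end{proof}

\subsection{From small subgroups to large subgroups}

\begin{Lemma}\label{lem:extend}
Let $\bv\ne\bm0$ be a $W([n])$-invariant vector in a representation $\rho$ of $U(n)$. Suppose that $k\ge2$ and $\|\bQ_{[k]}\bv\|^2\ge e^{-L}\|\bv\|^2$. If $m$ is a positive integer with $3nL/(k-1)\le m\le n-k$, then
\[ \|\bQ_{[n-m]}\bv\|^2\ge n^{-m}\|\bQ_{[k]}\bv\|^2. \]
\end{Lemma}
\begin{proof}
The norm of $\bQ_S\bv$ depends only on $|S|$. For $0\le j\le n-1$, let $\bu_j=\bQ_{\{j+1,\dots,n\}}\bv$ and $x_j=\|\bu_j\|^2$. Then $\bu_j$ is fixed by $W([j])$, and $x_0\le\dots\le x_{n-1}=\|\bv\|^2$. For $j\ge1$, define $\ell_j\in[0,j]$ by
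\[ x_{j-1}=(1-\ell_j/j)\,x_j, \]
taking $\ell_j=j$ if $x_j=0$. We claim that
\begin{equation}\label{eq:mono}
\ell_{j+1}\ge(1-\gamma_{n-j+1})\,\ell_j\qquad(1\le j\le n-2).
\end{equation}

If $x_j=0$, then $\ell_{j+1}=j+1$ and the claim is clear. Otherwise, let $\widetilde{\bu}$ be the average of $\bu_j$ over the permutations of $[j+1]$. These fix $\bu_{j+1}$, so $x_j=\langle\bu_j,\bu_{j+1}\rangle=\langle\widetilde{\bu},\bu_{j+1}\rangle$, and hence $x_j^2\le x_{j+1}\|\widetilde{\bu}\|^2$. Let $\bm P$ transpose $j$ and $j+1$. Using the invariance of $\bu_j$ under permutations of $[j]$, and then Lemma~\ref{lem:zonal} for $U(\{j,\dots,n\})$, we get
\[ \|\widetilde{\bu}\|^2=\frac{x_j+j\langle\rho(\bm P)\bu_j,\bu_j\rangle}{j+1}\le x_j-\frac{j}{j+1}(1-\gamma_{n-j+1})(x_j-x_{j-1}). \]
Thus $x_j/x_{j+1}\le1-(1-\gamma_{n-j+1})\ell_j/(j+1)$, which is \eqref{eq:mono}.

Since $\prod_{i=3}^n(1-\gamma_i)=\frac{n+1}{3(n-1)}>\frac13$, it follows that $\ell_i\le3\ell_j$ whenever $i\le j$. The hypothesis says that $\prod_{j=n-k+1}^{n-1}(1-\ell_j/j)\ge e^{-L}$, so one of these $k-1$ indices has $\ell_j\le nL/(k-1)$. Therefore $\ell_i\le m$ for all $i\le n-k$, and
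\[ x_m\ge x_{n-k}\prod_{i=m+1}^{n-k}\Big(1-\frac mi\Big)=\binom{n-k}{m}^{-1}x_{n-k}\ge n^{-m}x_{n-k}.\qedhere \]
\end{proof}

\subsection{Comparison with Haar measure}

The last ingredient holds for arbitrary Hadamard matrices. We prove it in Appendix~\ref{app:corner}.

\begin{Lemma}\label{lem:corner}
Let $d$ be large and $m=\lfloor d^{1/20}\rfloor$. Let $\phi$ be a continuous function on $U(d)$ with $|\phi|\le1$ that depends only on the upper left $m\times m$ corner. If $\bH,\bH'\in H(d)$ and $\bm V$ is Haar-distributed in $W$, then
\[ \EE|\phi(\bH\bm V\bH')|\le\exp(-d^{1/16})+\exp(9d^{1/6})\int|\phi|\,d\nu. \]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{th:spectrum}]
Suppose that $\|\bA\|>d^{-2}$. Let $\bv$ be a unit eigenvector of $\bA^*\bA$ for its largest eigenvalue. It is $W$-invariant because $\bA=\bA\bPi_W$. Put $\bv_j=\bQ_{S_1}\cdots\bQ_{S_j}\bv$, with $\bv_0=\bv$. By Lemma~\ref{lem:blocks}, $\|\bv_t\|^2\ge d^{-5}$. So for some $0\le j<t$,
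\[ \|\bQ_{S_{j+1}}\bv_j\|^2\ge d^{-5/t}\|\bv_j\|^2. \]

The set $S=S_{j+1}\cup\dots\cup S_q$ has size $n\ge3d/4$, and $\bv_j$ is fixed by $W(S)$. Apply Lemma~\ref{lem:extend} to $U(S)$ and $\bv_j$, with $k=p$ and $L=(5\log d)/t$. Since $(p-1)t\ge\eta d/4$, the integer $m_1=\lceil60d^{1/30}\log d\rceil$ is admissible. We obtain a set $S'\subseteq S$ of size $n-m_1$ with
\[ \|\bQ_{S'}\bv\|^2\ge\|\bQ_{S'}\bv_j\|^2\ge d^{-m_1}\|\bv_{j+1}\|^2\ge d^{-m_1-5}. \]

Next apply Lemma~\ref{lem:extend} to $U(d)$ and $\bv$, with $k=\lceil d/2\rceil+1\le|S'|$ and $L=(m_1+5)\log d$. For large $d$ the integer $m=\lfloor d^{1/20}\rfloor$ is at least $6L$, so it is admissible. Thus $\bu:=\bQ_{\{m+1,\dots,d\}}\bv$ satisfies $\|\bu\|^2\ge d^{-m-m_1-5}\ge d^{-2m}$. By the choice of $\bv$,
\begin{equation}\label{eq:lower}
\frac{\|\bA\bu\|^2}{\|\bu\|^2}\ge\|\bA\|^2\frac{|\langle\bu,\bv\rangle|^2}{\|\bu\|^2}=\|\bA\|^2\|\bu\|^2\ge d^{-4-2m}.
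\end{equation}

Now consider $\phi(\bU)=\langle\pi(\bU)\bu,\bu\rangle/\|\bu\|^2$. It is invariant on both sides under $U(\{m+1,\dots,d\})$. The double cosets of this subgroup are determined by the upper left $m\times m$ corner, since two pairs of orthonormal $m$-frames with the same Gram matrix are unitarily equivalent. So Lemma~\ref{lem:corner} applies to $\phi$. Schur orthogonality gives $\int|\phi|^2d\nu=1/\dim\pi$, and Lemma~\ref{lem:dim} with $k=\lfloor d^{1/5}\rfloor$ gives $\dim\pi\ge\exp(d^{1/5})$.

Let $\bH_1,\bH_2$ have law $\lambda$ and let $\bm V$ be Haar-distributed in $W$, all independent. Then $\bm V\bH_2$ also has law $\lambda$. Conditioning on $\bH_1$ and $\bH_2$, we obtain
\[ \frac{\|\bA\bu\|^2}{\|\bu\|^2}=\EE\,\phi(\bH_1^*\bm V\bH_2)\le\exp(-d^{1/16})+\exp\big(9d^{1/6}-\tfrac12d^{1/5}\big). \]
For large $d$ this contradicts \eqref{eq:lower}, whose right side is $\exp(-O(d^{1/20}\log d))$.
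\end{proof}

\appendix

\section{Corners of products of Hadamard matrices: Proof of Lemma~\ref{lem:corner}}\label{app:corner}

Put $n=m^2\le d^{1/10}$ and identify $m\times m$ matrices with vectors in $\CC^n$. The corner of $\bH\bm V\bH'$ is
\[ \bZ=\sum_{k=1}^d\omega_k\by_k,\qquad(\by_k)_{ij}=H_{ik}H'_{\sigma(k)j}, \]
where $\sigma$ is a uniform permutation and the $\omega_k$ are uniform phases, all independent. Every entry of $\by_k$ has modulus $1/d$. We show that, outside rare events, $\bZ$ is small and has a density comparable to that of a Haar corner.

\paragraph{The covariance is non-degenerate.}
The entry of $\bm\Sigma=d\sum_k\by_k\by_k^*$ at $((i,j),(i',j'))$ is $\frac1d\sum_k\alpha_k\beta_{\sigma(k)}$, where $\alpha_k=dH_{ik}\overline{H_{i'k}}$ and $\beta_k=dH'_{kj}\overline{H'_{kj'}}$ have modulus 1. Unitarity gives $\EE\bm\Sigma=\bI$. Composing $\sigma$ with a transposition changes an entry by at most $4/d$. Expose $\sigma(1),\dots,\sigma(d)$ in turn and apply Azuma's inequality, as in \cite{Mau}. The real or imaginary part of an entry then deviates from its mean by $x$ or more with probability at most $2\exp(-dx^2/32)$. Taking $x=1/(4n)$, we find that $\bm\Sigma\succeq\frac12\bI$ except with probability at most
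\begin{equation}\label{eq:bad1}
4n^2\exp\big(-d/(512n^2)\big).
\end{equation}

\paragraph{The density is bounded.}
Fix $\sigma$ with $\bm\Sigma\succeq\frac12\bI$, and let $\bm\xi\in\CC^n$ have Euclidean norm $R>0$. The numbers $|\langle\by_k,\bm\xi\rangle|^2$ sum to at least $R^2/(2d)$, and each is at most $nR^2/d^2$. Hence at least $d/(4n)$ of them are at least $R^2/(4d^2)$. The Bessel function $J_0$ satisfies $|J_0(x)|\le\min\{1,x^{-1/2}\}$ for $x>0$, and $d/(8n)\ge4n$ for large $d$. So the conditional characteristic function of $\bZ$ has modulus
\[ \prod_k\big|J_0(|\langle\by_k,\bm\xi\rangle|)\big|\le\min\{1,(2d/R)^{4n}\}. \]
The right side integrates over $\CC^n$ to $2(2d)^{2n}\pi^n/n!$. By Fourier inversion, the conditional law of $\bZ$ has a density bounded by $2\pi^{-n}d^{2n}$.

\paragraph{The corner is small.}
Given $\sigma$, the real or imaginary part of an entry of $\bZ$ is a sum of $d$ independent centered terms bounded by $1/d$. By Hoeffding's inequality, its square exceeds $2d^{1/15}/d$ with probability at most $2\exp(-d^{1/15})$. Thus $\bZ$ lies in the Frobenius ball $\Omega=\{\|\bZ\|_F^2\le4d^{-5/6}\}$ except with probability at most
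\begin{equation}\label{eq:bad2}
4n\exp(-d^{1/15}).
\end{equation}

\paragraph{Comparison of densities.}
For $d\ge2m$, the corner of a Haar unitary matrix has density $c\det(\bI-\bZ^*\bZ)^{d-2m}$ on $\{\|\bZ\|\le1\}$, for a normalizing constant $c$ (see, e.g., the appendix of \cite{PR}). That set lies in a polydisc of volume $\pi^n$, so $c\ge\pi^{-n}$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the Haar density on $\Omega$ is at least $\pi^{-n}\exp(-8d^{1/6})$. For each $\sigma$ with $\bm\Sigma\succeq\frac12\bI$, the ratio of the two densities on $\Omega$ is therefore at most
\[ 2d^{2n}\exp(8d^{1/6})\le\exp(9d^{1/6}). \]
For large $d$, the probabilities \eqref{eq:bad1} and \eqref{eq:bad2} sum to at most $\exp(-d^{1/16})$. Bounding $|\phi|$ by 1 on these two events completes the proof. \qed

\end{document}
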